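\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Iteration Bounds for Adaptive Mixed Integer Programming on the Economic Load Dispatch Problem With Valve-Point Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valve-point effects make the allocation of a demand among generating units a nonsmooth problem with many local minima. Azzam, Selvan, Lef\`evre and Absil solve it through a sequence of mixed-integer quadratic programs whose solutions serve as new breakpoints. They prove convergence to the global minimum, without a rate. We determine the rate of their algorithm, left unmodified. First, the optimality gap falls below $\eps$ after at most $17\sum_i\sqrt{d_i/\eps}$ refinements, where the $d_i$ are the ripple amplitudes. This bound involves no other data, holds on every compact feasible set, and is optimal up to the numerical constant. Second, on each fixed lossless instance with positive quadratic coefficients, either the algorithm terminates exactly or its iteration count is of exact order $\log\log(1/\eps)$, $\log(1/\eps)$, or $\eps^{1/k-1/2}$ for an integer $k\ge3$. All these orders occur, and no placement of breakpoints improves them. For all but finitely many demands, $O(\log(1/\eps))$ iterations suffice.
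\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} economic load dispatch problem (ELDP) asks for the cheapest way to share a demand among $n$ generating units. In the model of Walters and Shebl\'e~\cite{WS}, the opening of steam valves adds a rectified sine to each quadratic fuel cost, so that local methods can no longer certify optimality.

Mixed-integer programming does provide certificates. Pedroso, Kubo and Viana~\cite{PKV} refine piecewise-linear lower bounds by subdividing whole inter-valve intervals. Azzam, Selvan, Lef\`evre and Absil~\cite{ASLA} replace only the sine by chords, solve the resulting mixed-integer quadratic program (MIQP), and add one breakpoint per unit, at the solution. Their main theorem says that the lower and upper bounds tend to the optimal cost and that all limit points are global minimizers. The method was developed further in~\cite{ASS} and extended to ramp limits, networks and losses in~\cite{V19,V20,V22}. Convergent schemes for general separable problems appear in~\cite{DLW,CN}, and splitting at the relaxed solution goes back to Falk and Soland~\cite{FS}.

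Rates are known for other refinement rules. A uniform grid needs $O(\eps^{-1/2})$ points per unit for accuracy $\eps$, and Rote~\cite{Ro} obtains this order for the sandwich approximation of a convex function. Gr\"ubel et al.~\cite[Thm.~3.7]{GKSW} bound the iterations of a successive relaxation method that keeps every split away from the ends of its interval. Their bound is at best of order $1/\eps$ for univariate Lipschitz terms. For tangent cuts of a smooth convex function, a packing argument gives a bound exponential in the dimension~\cite[Thm.~7.2]{Pi}. We know of no corresponding rate for the algorithm of~\cite{ASLA}, whose splits are not safeguarded and may shorten a segment very little.

This paper strengthens the theorem of~\cite{ASLA} in two respects. (i)~Theorem~\ref{th:uniform} gives an explicit iteration bound, linear in the number of units, that is optimal up to a numerical constant. (ii)~Theorem~\ref{th:exact} gives the exact order of the iteration count on every instance, degenerate or not. For~(ii) we borrow the idea of counting iterations over layers of near-optimal points and comparing with the smallest certificate, which comes from Lipschitz optimization~\cite{HJL,BCG} and is related to the cluster problem~\cite{DK}. The link between sharp minima and finite termination is also classical~\cite{BF}, and finite branch-and-bound methods for separable concave programs are known~\cite{SS}.

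Section~\ref{sec:problem} fixes the notation and Section~\ref{sec:first} proves the uniform bound. Section~\ref{sec:finer} studies the cost near its minimizers, which leads to the exact orders in Section~\ref{sec:exact}. Section~\ref{sec:instances} constructs instances attaining the bounds, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}
\label{sec:problem}

The ELDP consists in minimizing $f(\vec p)=\sum_{i=1}^nf_i(p_i)$, where
\[
f_i(p_i)=a_ip_i^2+b_ip_i+c_i+d_i|\sin(e_i(p_i-p_i^{\min}))|
\]
and $a_i,d_i,e_i>0$, over the nonempty set
\[
P=\Big\{\vec p:\ \sum_ip_i=p_D,\ \ p_i^{\min}\le p_i\le p_i^{\max}\Big\}.
\]
Let $f^*$ be the minimum and $P^*$ the set of global minimizers. The last term of $f_i$ equals $d_i\sin t_i(p_i)$, with
\[
t_i(p_i)=\dist\big(e_i(p_i-p_i^{\min}),\pi\mathbb Z\big)\in[0,\pi/2].
\]
The output $p_i$ is a \emph{valve point} if $t_i(p_i)=0$.

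Let $X=(X_1,\dots,X_n)$ consist of finite subsets of $[0,\pi/2]$ containing both endpoints. Let $\sigma_i$ be the piecewise-linear interpolant of the sine at the \emph{breakpoints} $X_i$. Replacing $\sin t_i$ by $\sigma_i(t_i)$ defines the surrogate $g_X$, so that
\begin{equation}\label{eq:error}
f(\vec p)-g_X(\vec p)=\sum_id_i(\sin-\sigma_i)(t_i(p_i)).
\end{equation}
By concavity, each term is nonnegative, and adding breakpoints can only raise $g_X$. Minimizing $g_X$ over $P$ is an MIQP~\cite{ASLA}.

\begin{algorithm}
\caption{The adaptive method of~\cite{ASLA}}\label{alg}
\begin{algorithmic}
\STATE $X_i^0\gets\{0,\pi/2\}$ for all $i$
\FOR{$m=0,1,\dots$}
\STATE $\vec p^m\gets$ any global minimizer of $g_m:=g_{X^m}$ on $P$
\STATE $\delta_m\gets f(\vec p^m)-g_m(\vec p^m)$
\STATE $t_i^m\gets t_i(p_i^m)$ and $X_i^{m+1}\gets X_i^m\cup\{t_i^m\}$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

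In practice Algorithm~\ref{alg} stops once $\delta_m<\eps$. For the analysis we let it continue. Write $\sigma_i^m$ for the interpolants at iteration $m$, and put
\[
E_i^m=d_i(\sin-\sigma_i^m)(t_i^m),\qquad\gamma_m=f^*-g_m(\vec p^m).
\]
The sequence $\gamma_m$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:gap}
\delta_m=\sum_iE_i^m=\gamma_m+\big(f(\vec p^m)-f^*\big).
\end{equation}

Call $X$ an \emph{$\eps$-certificate} if $g_X\ge f^*-\eps$ on $P$. We study three counts:
\begin{itemize}
\item $N(\eps)=\min\{m:\delta_m<\eps\}$, the number of refinements before stopping;
\item $M(\eps)=\#\{m:\delta_m\ge\eps\}$;
\item $B(\eps)$, the least value of $\max_i(\#X_i-2)$ over all $\eps$-certificates.
\end{itemize}
Since $X^{N(\eps)}$ is an $\eps$-certificate,
\begin{equation}\label{eq:chain}
B(\eps)\le N(\eps)\le M(\eps).
\end{equation}
The theorem of~\cite{ASLA} amounts to $M(\eps)<\infty$ for every $\eps>0$.

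\section{A first bound, uniform over all instances}
\label{sec:first}

We start with the error of a single chord.

\begin{lemma}\label{lem:chord}
Let $\sigma$ be the chord of the sine over $[l,r]\subset[0,\pi/2]$. For $l<t<r$,
\[
\frac r{10}\le\frac{\sin t-\sigma(t)}{(t-l)(r-t)}\le\frac{\min(1,r)}2.
\]
\end{lemma}
\begin{IEEEproof}
The quotient is minus the second divided difference of the sine at $l,t,r$. By the Hermite--Genocchi formula, it is half the mean of $\sin x$, where $x$ is a convex combination of $l,t,r$ with uniformly distributed weights. Now $2x/\pi\le\sin x\le\min(1,r)$, the mean of $x$ is at least $r/3$, and $3\pi<10$.
\end{IEEEproof}

Each new breakpoint raises the surrogate by a tent function. If a later iterate lands near the top of that tent, the lower bound must have risen. If none does, the breakpoint keeps an interval to itself. The next lemma balances these two possibilities. We write $|\cdot|$ for Lebesgue measure.

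\begin{lemma}\label{lem:count}
Let $\eta>0$, and let $W$ be a finite set of iterations with $\delta_m\ge\eta$ and $|\gamma_m-\gamma_{m'}|\le\eta/2$ for all $m,m'\in W$. Put $\rho_i=\sqrt{2\eta/d_i}$, and let $U_i$ be the set of points of $[0,\pi/2]$ within distance $\rho_i$ of $\{t_i^m:m\in W\}$. Then
\[
\#W\le2\sum_i|U_i|/\rho_i.
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau_i^m=d_i(\sigma_i^{m+1}-\sigma_i^m)\ge0$ and $w=\min W$. Since $\vec p^w$ minimizes $g_w$, every $m'\in W$ satisfies
\begin{align}
\sum_{m\in W,\,m<m'}\ \sum_i\tau_i^m(t_i^{m'})
&\le g_{m'}(\vec p^{m'})-g_w(\vec p^{m'})\nonumber\\
&\le\gamma_w-\gamma_{m'}\le\eta/2.\label{eq:tents}
\end{align}

Fix $i$ and $m\in W$ with $E:=E_i^m>0$. Then $t=t_i^m$ lies strictly between two consecutive points $l,r$ of $X_i^m$, and $\tau_i^m$ is the tent on $[l,r]$ with height $E$ at $t$. Define $\xi\in[0,1]$ by
\[
(1-\xi)E=\max\{\tau_i^m(t_i^{m'}):m'\in W,\ m'>m\},
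\]
an empty maximum being zero. The open interval $(t-\xi(t-l),\,t+\xi(r-t))$ contains no $t_i^{m'}$ with $m'\in W\setminus\{m\}$. Indeed, earlier points belong to $X_i^m$, and later ones are excluded because the tent exceeds $(1-\xi)E$ there. Hence every point of
\[
J_i^m=\big(t-\tfrac\xi2(t-l),\ t+\tfrac\xi2(r-t)\big)
\]
is strictly closer to $t$ than to any such $t_i^{m'}$. For fixed $i$, the intervals $J_i^m$ are therefore disjoint.

Lemma~\ref{lem:chord} gives $E\le d_i(r-l)^2/8=\eta\,((r-l)/(2\rho_i))^2$, so $\min(E,\eta)\le\eta\min(1,(r-l)/(2\rho_i))$. As $|J_i^m|=\xi(r-l)/2$,
\[
\xi\min(E,\eta)\le\frac\eta{\rho_i}\min(\rho_i,|J_i^m|)\le\frac\eta{\rho_i}|J_i^m\cap U_i|.
\]
Combining this with the definition of $\xi$, we get
\[
\min(E_i^m,\eta)\le\sum_{m'\in W,\,m'>m}\tau_i^m(t_i^{m'})+\frac\eta{\rho_i}|J_i^m\cap U_i|.
\]
This also holds when $E_i^m=0$, with $J_i^m$ empty. Now sum over $i$ and $m\in W$. By~\eqref{eq:gap}, $\sum_i\min(E_i^m,\eta)\ge\eta$ for each $m$. With~\eqref{eq:tents} and disjointness, we obtain
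\[
\eta\,\#W\le\frac\eta2\,\#W+\eta\sum_i|U_i|/\rho_i,
\]
which is the claim.
\end{IEEEproof}

\begin{theorem}[uniform iteration bound]\label{th:uniform}
Let $S=\sum_i\sqrt{d_i}$. Every run of Algorithm~\ref{alg} satisfies
\[
N(\eps)\le M(\eps)\le17S/\sqrt\eps\qquad\text{for all }\eps>0.
\]
Consequently, for every $m\ge0$,
\[
\min_{m'\le m}f(\vec p^{m'})-g_m(\vec p^m)\le\Big(\frac{17S}{m+1}\Big)^2.
\]
\end{theorem}
\begin{IEEEproof}
Since $|U_i|\le\pi/2$, Lemma~\ref{lem:count} gives $\#W\le\pi S/\sqrt{2\eta}$. Group the iterations with $\delta_m\ge\eps$ by the value of $\gamma_m$. For the ranges $[0,\eps/2)$ and $[\eps/2,\eps)$, take $\eta=\eps$. The remaining ranges are $[\eta,3\eta/2)$ with $\eta=(3/2)^j\eps$, $j\ge0$, and there $\delta_m\ge\gamma_m\ge\eta$. The lemma applies to each finite subset of a group, so
\[
M(\eps)\le\frac{\pi S}{\sqrt{2\eps}}\Big(2+\sum_{j\ge0}(2/3)^{j/2}\Big)=\frac{\pi(5+\sqrt6)}{\sqrt2}\frac S{\sqrt\eps}.
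\]
The constant is less than $17$. The left side of the second claim is at most $\eps:=\min_{m'\le m}\delta_{m'}$. If this number is positive, then $m+1\le M(\eps)$, and the claim follows.
\end{IEEEproof}

The proof uses neither the quadratic terms nor the shape of $P$. Theorem~\ref{th:uniform} thus holds for any continuous function in place of the quadratic part and any nonempty compact $P$, provided each surrogate is minimized globally over $P$. This covers losses, line limits and prohibited zones. It also covers ramp limits, with $i$ ranging over unit--period pairs.

\section{Finer analysis of the cost near its minimizers}
\label{sec:finer}

We return to the setting of Section~\ref{sec:problem}. From now on, $c$ and $C$ denote positive constants that may depend on the instance and may change from line to line. We first rule out a continuum of solutions.

\begin{lemma}\label{lem:arc}
$P^*$ contains no nonconstant real-analytic arc.
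\end{lemma}
\begin{IEEEproof}
Suppose it does. After shortening the arc and renumbering, the outputs of units $1,\dots,q$ are strictly monotone and avoid bounds and valve points, while the others are constant. Optimality gives $f_i'(p_i)=f_1'(p_1)$ for $i\le q$. Let $z_i$ be the distance from $p_i$ to the valve point below it. Then $f_i'(p_i)=F_i(z_i)$ for the entire function
\[
F_i(z)=2a_iz+\beta_i+d_ie_i\cos(e_iz),\qquad\beta_i\in\R.
\]

The arc lies in the analytic set $\{\vec z\in\mathbb C^q:F_i(z_i)=F_1(z_1)\ \forall i\}$. The fibers of $z_1$ on this set are discrete, so its dimension is at most one. One of its countably many irreducible components contains uncountably many points of the arc. By the normalization theorem~\cite{GR}, that component is the image of a connected Riemann surface $Z$ under a proper holomorphic map $(z_1,\dots,z_q)$. The function $z_1$ is nonconstant on $Z$. By power balance and the identity theorem, $\sum_iz_i$ is constant on $Z$.

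Start above a point of the arc, where $z_1=x_0$, and lift the real ray $z_1=x\ge x_0$ to a path in $Z$. In suitable local coordinates $z_1$ is a power map, so a lift can be continued from any point it reaches. Take a maximal lift, defined on $[x_0,x_1)$. Along it, $F_i(z_i)=F_1(x)$ is real and bounded below.

On a vertical line $\operatorname{Re}z=y$ with $\cos(e_iy)=0$, we have $\operatorname{Re}F_i(z)=2a_iy+\beta_i$. Thus $z_i$ cannot cross such a line when $y$ is sufficiently negative, and $\operatorname{Re}z_i$ is bounded below.

Suppose $x_1<\infty$. Then $F_1(x)$ is also bounded above, and the same argument bounds $\operatorname{Re}z_i$ above. The inequality $|\cos z|\ge|\sinh\operatorname{Im}z|$ then bounds $\operatorname{Im}z_i$. By properness, the lift stays in a compact set. Its cluster set as $x\to x_1$ is connected and lies in a discrete fiber, so it is a single point. The lift then extends, contrary to maximality.

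Hence $x_1=\infty$. But then $\operatorname{Re}\sum_iz_i\to\infty$ along the lift, a contradiction.
\end{IEEEproof}

Let $\vec p^*\in P^*$ and $i\ne j$, with $p_i^*<p_i^{\max}$ and $p_j^*>p_j^{\min}$. Optimality implies $f_i'(p_i^*+)\ge f_j'(p_j^*-)$ for the one-sided derivatives. We call $(i,j)$ a \emph{tied pair} at $\vec p^*$ if equality holds.

We also say that unit $i$ is \emph{$k$-flat at $t^*$} if there are a sign $\pm$ and $u_0>0$ such that, for each $u\in[0,u_0]$, some $\vec p\in P$ satisfies
\begin{equation}\label{eq:flat}
t_i(p_i)=t^*\pm u,\qquad f(\vec p)-f^*\le Cu^k.
\end{equation}
Shifting load within a tied pair shows that each unit $i$ of the pair is $2$-flat at $t_i(p_i^*)$.

\begin{proposition}\label{prop:growth}
The set $P^*$ is finite, and there is a least integer $k\ge1$, called the \emph{growth order}, such that for some $c>0$
\begin{equation}\label{eq:growth}
f(\vec p)-f^*\ge c\,\dist(\vec p,P^*)^k\qquad(\vec p\in P).
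\end{equation}
We have $k=1$ if and only if no minimizer has a tied pair. If $k\ge3$, some unit is $k$-flat at a point $t^*>0$.
\end{proposition}
\begin{IEEEproof}
Fix $\vec p^*\in P^*$ and disjoint nonempty sets $A,A'$ of units that can be raised and lowered, respectively. Put $\phi_i(u)=f_i(p_i^*\pm u)-f_i(p_i^*)$, with the plus sign on $A$ and the minus sign on $A'$. For small $u\ge0$, $\phi_i$ is a convergent power series, and
\[
\phi_i''(u)=2a_i-d_ie_i^2\sin(\theta_i+e_iu),\qquad\theta_i\in[0,\pi).
\]
If $\phi_i'''(0)=0$, then $\theta_i=\pi/2$ and $\phi_i^{(4)}(0)>0$. Therefore
\[
\phi_i(u)=\lambda_iu+\kappa_iu^{\nu_i}+O(u^{\nu_i+1}),
\]
where $\nu_i\in\{2,3,4\}$, $\kappa_i\ne0$, and $\kappa_i>0$ if $\nu_i=4$. At a valve point, $\nu_i=2$ and $\kappa_i=a_i>0$.

For small $s\ge0$, let $V_A(s)$ be the minimum of $\sum_A\phi_i(u_i)$ subject to $u_i\ge0$ and $\sum_Au_i=s$. Let $\lambda_A=\min_A\lambda_i$. Units with $\lambda_i>\lambda_A$ receive no load, since transferring it would lower the cost. Discard them, and put $\psi_i(u)=\phi_i(u)-\lambda_Au$ for the others. There are two cases.

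\emph{Some $\kappa_i$ is negative.} Near zero, the $\psi_i$ with $\kappa_i<0$ are concave and nonpositive, and the others are nonnegative. Thus
\[
\sum_i\psi_i(u_i)\ge\sum_{\kappa_i<0}\frac{u_i}s\psi_i(s)\ge\min_{\kappa_i<0}\psi_i(s).
\]
By analyticity, one unit attains this minimum for all small $s$. Call it the \emph{leader}. It is optimal to give it the whole load.

\emph{All $\kappa_i$ are positive.} The problem is then convex, and is solved by $\psi_i'(u_i)=\mu$ for a common $\mu\ge0$. Each $u_i$ is an analytic function of $\mu^{1/(\nu_i-1)}$ with a simple zero. Choose as leader a unit with the largest exponent $\nu$. Then $s\sim c\mu^{1/(\nu-1)}$ and $V_A'(s)=\lambda_A+\mu$. If $\nu\le3$, every $u_i$ is analytic in $\mu^{1/(\nu-1)}$, and hence in $s$.

In both cases there is an optimal allocation, continuous in $s$, that gives the leader at least $cs$. Moreover,
\[
V_A(s)=\lambda_As+\kappa_As^{\nu_A}+o(s^{\nu_A}),
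\]
where $\nu_A$ is the leader's exponent and $\kappa_A$ has the sign of the leader's coefficient. Unless $\nu_A=4$, both the allocation and $V_A$ are analytic at $0$. The same statements hold for $A'$.

The function $H=V_A+V_{A'}\ge0$ is the least value of $f-f^*$ over feasible points with this sign pattern and $\|\vec p-\vec p^*\|_1=2s$. We claim that $H(s)\sim cs^{k'}$ for an integer $k'\ge1$. If $\nu_A$ or $\nu_{A'}$ equals $4$, the two nonlinear leading terms cannot cancel, and the claim follows. Otherwise $H$ is analytic, and it is not identically zero by Lemma~\ref{lem:arc}.

Finitely many patterns cover all feasible $\vec p\ne\vec p^*$ near $\vec p^*$. So $\vec p^*$ is isolated in $P^*$, and $P^*$ is finite by compactness. The least exponent in~\eqref{eq:growth} is the largest $k'$ over all minimizers and patterns, or $1$ if $P$ is a single point.

We have $k'\ge2$ exactly when $\lambda_A+\lambda_{A'}=0$, that is, when $A\times A'$ contains a tied pair. Finally, let $k'=k\ge3$. The two leaders cannot both be at valve points, for then $H$ would have a positive quadratic coefficient. Take a leader $i$ with $t_i(p_i^*)>0$. Its displacement is continuous in $s$ and at least $cs$, so the intermediate value theorem gives~\eqref{eq:flat}.
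\end{IEEEproof}

\section{Exact order of the adaptive method}
\label{sec:exact}

We first show that the iterates eventually deviate from a minimizer only along tied pairs.

\begin{lemma}\label{lem:identify}
For all large $m$, the point $\vec p^*\in P^*$ nearest to $\vec p^m$ has the following properties. If $p_i^m>p_i^*$ and $p_j^m<p_j^*$, then $(i,j)$ is tied at $\vec p^*$. If $p_i^m=p_i^*$, then $E_i^m=0$.
\end{lemma}
\begin{IEEEproof}
The second property fails at most once for each of the finitely many choices of $i$ and $\vec p^*$, because $t_i(p_i^*)$ then becomes a breakpoint.

By Theorem~\ref{th:uniform}, \eqref{eq:gap} and~\eqref{eq:growth}, $\dist(\vec p^m,P^*)\to0$. If the first property fails infinitely often, there are a fixed $\vec p^*$, an untied pair $(i,j)$, and a subsequence along which $p_i^m\downarrow p_i^*$ and $p_j^m\uparrow p_j^*$ strictly.

As a function of $p_i$, the surrogate ripple interpolates the true ripple at nodes that include all valve points and all earlier outputs of unit $i$. Consider its linear piece immediately to the left of $p_i^m$. The right end of this piece lies between $p_i^m$ and the preceding term of the subsequence, so it tends to $p_i^*$ from above. By concavity, the slope of the piece is at least the left derivative of the true ripple at that end.

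Hence the left derivative of $g_m$ in $p_i$ at $\vec p^m$ is at least $f_i'(p_i^*+)-o(1)$. Symmetrically, its right derivative in $p_j$ is at most $f_j'(p_j^*-)+o(1)$. As the pair is untied, moving a little load from $i$ to $j$ lowers $g_m$ for large $m$. This move is feasible, which contradicts the choice of $\vec p^m$.
\end{IEEEproof}

\begin{theorem}[exact order on every instance]\label{th:exact}
Fix an instance with growth order $k$ and a run of Algorithm~\ref{alg}. As $\eps\to0$:
\begin{itemize}
\item[(a)] If $k=1$, then $\delta_m=0$ and $\vec p^m\in P^*$ for all large $m$. In particular, $B$, $N$ and $M$ are bounded.
\item[(b)] If $k=2$ and, at every minimizer, all units belonging to tied pairs are at valve points, then $B$, $N$ and $M$ are $\Theta(\log\log(1/\eps))$.
\item[(c)] In all other cases with $k=2$, they are $\Theta(\log(1/\eps))$.
\item[(d)] If $k\ge3$, they are $\Theta(\eps^{1/k-1/2})$.
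\end{itemize}
\end{theorem}
\begin{IEEEproof}
In case~(a) there is no tied pair. Lemma~\ref{lem:identify} and power balance give $\vec p^m=\vec p^*$ and $\delta_m=0$ for large $m$. In the other cases, by~\eqref{eq:chain}, it suffices to bound $M$ above and $B$ below.

\emph{Upper bound in (c) and (d).} Consider the iterations with $\eta\le\delta_m<2\eta$. They have $\gamma_m<2\eta$, so they split into four sets to which Lemma~\ref{lem:count} applies. By~\eqref{eq:gap} and~\eqref{eq:growth}, their iterates lie within $C\eta^{1/k}$ of the finite set $P^*$. Thus $|U_i|\le C(\eta^{1/k}+\rho_i)$, and there are at most $C(1+\eta^{1/k-1/2})$ such iterations. Since $\delta_m\le\sum_id_i$, summing over $\eta=2^j\eps\le\sum_id_i$, $j\ge0$, gives both bounds.

\emph{Upper bound in (b).} We may ignore a fixed number of initial iterations. Assign each remaining iteration with $\delta_m\ge\eps$ to a unit $i$ with $E_i^m\ge\delta_m/n$. By Lemma~\ref{lem:identify} and power balance, $i$ belongs to a tied pair at the nearest minimizer $\vec p^*$. So $t_i(p_i^*)=0$ and $i$ is $2$-flat at $0$.

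Let $t=t_i^m\le e_i|p_i^m-p_i^*|$, and let $l<t<r$ be its neighbors in $X_i^m$. By~\eqref{eq:growth} and Lemma~\ref{lem:chord},
\begin{equation}\label{eq:b1}
ct^2\le\delta_m\le C(t-l)r^2.
\end{equation}
In particular, $c\eps\le t\le Cr^2$.

We claim that $\delta_m\ge cr^4$. Fix a small constant $\theta>0$. If $l\ge\theta r^2$, the claim follows from~\eqref{eq:b1}. Otherwise, take the point $\vec p$ of~\eqref{eq:flat} with $u=2\theta r^2\le\min(u_0,r/2)$. Then~\eqref{eq:error} and Lemma~\ref{lem:chord} give
\[
\delta_m\ge\gamma_m\ge f^*-g_m(\vec p)\ge\big(d_i\theta/20-4C\theta^2\big)r^4,
\]
which proves the claim if $\theta$ is small enough. With~\eqref{eq:b1}, we obtain fixed constants $\alpha,\beta>0$ such that
\begin{equation}\label{eq:b2}
l+\alpha r^2\le t\le\beta r^2.
\end{equation}

Choose $v_0\in(0,1)$ such that $v^{3/2}>\beta v^2$ for $0<v\le v_0$. For such a $v$, consider the iterations assigned to $i$ with $t\in[v^{3/2},v]$. By~\eqref{eq:b2}, each has $l<t\le v<r$. If $[l',r']$ is the segment of the next such iteration, it too has $v$ in its interior. Since $t$ and $r$ are breakpoints by then, $l'\ge t$ and $r'\le r$. Therefore
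\[
l'/r'^2\ge l/r^2+\alpha.
\]
These ratios lie in $[0,\beta]$, so there are at most $1+\beta/\alpha$ such iterations.

By~\eqref{eq:b1} and $\delta_m\to0$, we may assume that $t\le v_0$ throughout. The range $[c\eps,v_0]$ is covered by $O(\log\log(1/\eps))$ intervals $[v^{3/2},v]$, which gives the bound.

\emph{Lower bounds.} Some unit $i$ is $k$-flat at a point $t^*$, with $t^*=0$ in~(b) and $t^*>0$ in~(c) and~(d). By~\eqref{eq:error} and~\eqref{eq:flat}, every $\eps$-certificate satisfies
\begin{equation}\label{eq:cert}
d_i(\sin-\sigma_i)(t^*\pm u)\le Cu^k+\eps\qquad(0\le u\le u_0).
\end{equation}
Call $(v,w)\subset[0,u_0]$ \emph{vacant} if $t^*\pm u\notin X_i$ for all $u\in(v,w)$. When $t^*>0$, we may assume $u_0\le t^*/2$. Lemma~\ref{lem:chord} then shows that, on a vacant interval,
\begin{equation}\label{eq:vacant}
c(u-v)(w-u)\le Cu^k+\eps.
\end{equation}

In case~(d), evaluate~\eqref{eq:vacant} at the midpoint. Every vacant subinterval of $[0,\eps^{1/k}]$ has length at most $C\sqrt\eps$, so $B(\eps)\ge c\eps^{1/k-1/2}-1$.

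In case~(c), evaluate it at $u=2v$. For a large constant $\Lambda$, no interval $(v,\Lambda v)\subset[\sqrt\eps,u_0]$ is vacant. There are $\Omega(\log(1/\eps))$ disjoint intervals of this form.

In case~(b), suppose that $(v,v^{1/3})$ is vacant, with $v\ge\sqrt\eps$ small. Lemma~\ref{lem:chord} and~\eqref{eq:cert} at $u=2v$ give $d_iv^{5/3}/20\le(4C+1)v^2$. This is impossible once $v$ is below a constant. Hence $\Omega(\log\log(1/\eps))$ disjoint intervals each contain a breakpoint.
\end{IEEEproof}

The slow cases require exceptional demands.

\begin{corollary}\label{cor:demand}
Fix all data except $p_D$. For all but finitely many feasible demands, case~(a) or~(c) holds, so $M(\eps)=O(\log(1/\eps))$.
\end{corollary}
\begin{IEEEproof}
Call an output of unit $i$ \emph{special} if it is a capacity bound, a valve point, or a zero of $f_i''$. There are finitely many of these, and $f_i'$ is strictly monotone between them. Let $\mathcal L$ be the finite set of one-sided derivatives of the $f_i$ at their special outputs.

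In case~(b), take a minimizer $\vec p^*$ with a tied pair. In case~(d), take one near which quadratic growth fails; it also has a tied pair. Let $\lambda$ be the common marginal cost of the pair, and let $I$ be the set of units with nonspecial outputs. Optimality gives $f_i'(p_i^*)=\lambda$ on $I$. If $\lambda\in\mathcal L$, as happens in case~(b), only finitely many $\vec p^*$, and thus finitely many demands, are possible.

Let $\lambda\notin\mathcal L$. The tied pair then lies in $I$, and the optimality inequalities between $\lambda$ and the one-sided derivatives of units outside $I$ are strict. For small feasible displacements $\vec u$,
\[
f(\vec p^*+\vec u)-f^*\ge c\sum_{i\notin I}|u_i|+\frac12\sum_{i\in I}f_i''(p_i^*)u_i^2-C\|\vec u\|^3.
\]
By optimality, the quadratic form is positive semidefinite on $\{\sum_Iu_i=0\}$. It is singular there, since quadratic growth fails. Hence $\sum_I1/f_i''(p_i^*)=0$, which says that $p_D$ is a critical value of
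\[
\mu\mapsto\sum_{i\notin I}p_i^*+\sum_{i\in I}(f_i')^{-1}(\mu).
\]
Here each inverse is taken between consecutive special outputs, so there are finitely many such functions. Each is analytic on a bounded open interval and has convergent Puiseux expansions at both ends. It is therefore constant or has finitely many critical points, and in either case has finitely many critical values.
\end{IEEEproof}

\section{Instances attaining the bounds}
\label{sec:instances}

All units in this section have $p_i^{\min}=c_i=0$. Marginal costs can be made positive by adding a common constant to the $b_i$, which does not affect the algorithm. We first show that Theorem~\ref{th:uniform} is sharp both in $\eps$ and in the number of units with a given ripple amplitude.

\begin{proposition}
For every integer $K\ge1$ and every $0<\eps\le10^{-4}$, there is an ELDP instance with $d_1=\dots=d_K=1$ on which every run has $N(\eps)\ge S/(20\sqrt\eps)$.
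\end{proposition}
\begin{IEEEproof}
Let $p_D=\pi/2$ and all $e_i=1$. The $K$ main units have capacity $\pi/2$, $b_i=0$ and $d_i=1$. Add $L$ auxiliary units of capacity $h=\pi/(2L)$, the $j$th having linear coefficient $(\cos((j-1)h)-\cos(jh))/h$.

For the moment, set all $a_i$ and the auxiliary $d_i$ to zero. The least cost of an auxiliary output $y$ is then the interpolant of the convex function $1-\cos y$ on a grid of step $h$. It exceeds that function by an amount in $[0,h^2/8]$. The main units supply $\pi/2-y$ at a cost of at least $\cos y$, with equality when one unit carries the whole load.

Take $L$ large, and then take the $a_i$ and the auxiliary $d_i$ positive and small. We obtain $S\le1.2K$ and $f^*\ge1$. Moreover, for each $i\le K$ and $t\in[0,\pi/2]$, some feasible $\vec p$ has $p_i=t$ and $f(\vec p)\le1+\eps$.

Every $\eps$-certificate therefore has $\sin-\sigma_i\le2\eps$ on $[0,\pi/2]$ for $i\le K$. By Lemma~\ref{lem:chord}, its segments $[l,r]$ with $r>\pi/4$ are shorter than $11\sqrt\eps$. So each main unit needs at least $\pi/(44\sqrt\eps)-1\ge0.06/\sqrt\eps$ breakpoints in $(\pi/4,\pi/2)$. In any one iteration, at most one output exceeds $\pi/4$. Hence $N(\eps)\ge0.06K/\sqrt\eps\ge S/(20\sqrt\eps)$.
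\end{IEEEproof}

\begin{proposition}
Cases (a), (b) and (c) of Theorem~\ref{th:exact} occur, and case~(d) occurs for every integer $k\ge3$.
\end{proposition}
\begin{IEEEproof}
Take $f_1(p)=p^2+bp+|\sin p|$ and $f_2(p)=p^2+|\sin p|$ on $[0,\pi]$, with $p_D=\pi$. Then
\[
f(u,\pi-u)=\pi^2+2u^2+(b-2\pi)u+2\sin u
\]
is strongly convex. For $b=2\pi$, the minimizer is $u=0$ and the slope there is positive, which is case~(a). For $b=2\pi-2$, that slope vanishes, which is case~(b). For $b=0$, the minimizer is $u=\pi/2$, which is case~(c).

Now let $k\ge3$. We cancel the Taylor expansion of a locally concave unit by means of convex ones. For $0<\omega<1$, let $Q$ be the inverse of $p\mapsto p+\omega\cos p$. Given $w,\zeta>0$ and $y\in(\omega,\pi-\omega)$, consider the unit with cost
\[
\frac1\zeta\Big(\frac{p^2}{2w}-yp+w\omega\,|\sin(p/w)|\Big).
\]
Near its \emph{nominal output} $wQ(y)$, this cost is smooth and strongly convex, and the marginal cost equals $\mu$ at the output $wQ(y+\zeta\mu)$. Call $w(Q(y+\zeta\mu)-Q(y))$ the \emph{response} of the unit. Its first $k-1$ derivatives at $\mu=0$ form the vector $(w\zeta^jQ^{(j)}(y))_{j=1}^{k-1}$. Finite sums of such vectors form a convex cone.

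We claim that this cone contains every $\vec v$ with $v_1>0$. Otherwise, some nonzero linear form $\ell$ is nonnegative on the cone and has $\ell(\vec v)\le0$. Let $\ell_j$ be its last nonzero coefficient. Letting $\zeta\to\infty$ gives $\ell_jQ^{(j)}(y)\ge0$ for all admissible $\omega$ and $y$. If $j=1$, then $\ell_1>0$ and $\ell(\vec v)>0$, a contradiction. For $j\ge2$, use the expansion
\[
Q(y)=y-\omega\cos y-\tfrac12\omega^2\sin2y+O(\omega^3),
\]
which is uniform in $y$ and, by joint analyticity, may be differentiated in $y$. For even $j$ and small $\omega$, $Q^{(j)}$ has opposite signs at $\pi/4$ and $3\pi/4$. For odd $j\ge3$,
\[
(-1)^{(j-1)/2}Q^{(j)}(y)=\omega\sin y-2^{j-1}\omega^2\cos2y+O(\omega^3),
\]
which for small $\omega$ is positive at $y=\pi/2$ and negative at $y=2\omega$. So $Q^{(j)}$ takes both signs, and the claim follows.

Let unit $0$ have cost $p^2/4-\pi p/4+|\sin p|$, with capacity and nominal output $\pi/2$. Lowering its output by $s$ changes its cost by $\phi(s)=s^2/4+\cos s-1$. The function $G(s)=ks^{k-1}-\phi'(s)$ has $G(0)=0$ and $G'(0)=1/2$. By the claim, we can add finitely many units whose total response agrees with $G^{-1}$ through order $k-1$.

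Let $\vec u(s)$ be the cheapest local allocation of an extra load $s$ among the added units, and $V(s)$ its extra cost. Then $V'$ is the inverse of the total response, so $V'=G+O(s^k)$ and
\[
\phi(s)+V(s)=s^k+O(s^{k+1}).
\]
Let $\vec p^*$ be the vector of nominal outputs and $p_D$ their sum. Give each added unit a capacity slightly above its nominal output. Power balance then confines $P$ to an arbitrarily small neighborhood of $\vec p^*$. For $\vec p\in P$, put $s=\pi/2-p_0\ge0$ and let $\vec u$ be the displacement of the added units. Strong convexity gives
\[
f(\vec p)-f(\vec p^*)\ge s^k/2+c\|\vec u-\vec u(s)\|^2.
\]
Since $\|\vec u(s)\|_1=s$, the point $\vec p^*$ is the unique minimizer and~\eqref{eq:growth} holds with exponent $k$. The choice $\vec u=\vec u(s)$ is feasible for small $s$ and shows that no smaller exponent works.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

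The adaptive method of~\cite{ASLA} needs no safeguard on its breakpoints. Its worst-case iteration count is of order $\sum_i\sqrt{d_i/\eps}$. On each fixed ELDP instance, the count matches, up to a constant factor, the fewest breakpoints per unit with which any chord surrogate certifies accuracy $\eps$. Theorem~\ref{th:exact} lists all the orders that occur.

These results count exact MIQP solutions and do not bound the time spent on each. The constants in Theorem~\ref{th:exact} may depend on the instance and on the run. Theorem~\ref{th:uniform} extends to losses and other coupling constraints, whereas the classification relies on the single linear balance equation, and we leave its extension open.

\end{document}
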